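# The negation hierarchy of regular advanced elementary formal systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regular advanced elementary formal systems (AEFSs) of Lange, Grieser and Jantke are context free grammars with stratified negation. We prove that every additional level of negation increases their expressive power: for each \(k\), we exhibit a language over two letters that needs exactly \(k\) nested negations.

The lower bound is arithmetical. We show that the linear relations which a system of negation depth \(k\) can impose on block lengths have coefficients built from fewer than \(2^{k+2}\) elements of a finitely generated multiplicative group. We then apply Laurent's theorem on exponential Diophantine equations.

The same method shows that the concatenation hierarchy over the context free languages is strict, and that some tree-adjoining language has no regular AEFS at all. Finally, for \(k\ge2\), every learner that identifies the languages of negation depth at most \(k\) from positive and negative data must use depth at least \(k\) for some target of depth at most one.

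**Keywords:** Formal language theory; Logic programming; Stratified negation; Semilinear sets; Computational learning theory

## 1. Introduction and motivation

Smullyan's [22] elementary formal systems (EFSs) are logic programs whose terms are string patterns. Arikawa and his co-workers made them a tool of learning theory and showed that the *regular* EFSs define exactly the context free languages (cf. [3]). In order to describe wrappers for information extraction, Lange, Grieser and Jantke [16] added stratified rules of the form \(p(x)\leftarrow\text{not }q(x)\). They called the resulting programs advanced elementary formal systems (AEFSs).

For length-bounded systems, negation changes little, since these still define just the context sensitive languages. Regular AEFSs, however, define a class strictly between the context free and the context sensitive languages (cf. [16]). Fig. 1 shows a typical use of negation. Here, *any* holds for all non-empty strings, and \(p\) holds for the documents that have an inner region satisfying both \(d_1\) and \(d_2\).

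> 1. \(n_1(x)\leftarrow\text{not }d_1(x)\).
> 2. \(n_2(x)\leftarrow\text{not }d_2(x)\).
> 3. \(n(x)\leftarrow n_1(x)\).
> 4. \(n(x)\leftarrow n_2(x)\).
> 5. \(\mathit{both}(x)\leftarrow\text{not }n(x)\).
> 6. \(p(xyz)\leftarrow\mathit{any}(x),\mathit{both}(y),\mathit{any}(z)\).
>
> **Fig. 1.** Two nested negations in a regular AEFS.

The predicate \(p\) may again be negated and used in further recursive rules. Does this process keep producing new languages, or does a fixed number of nested negations suffice?

The proof of Theorem 8 in [16] takes for granted that every language of a regular AEFS arises from finitely many context free languages by Boolean operations. Two nested negations would then always suffice. We show that no bound exists. (The statement of that theorem remains correct; see Corollary 1.) Our results are as follows.

1. For every \(k\), an explicit language over two letters has negation depth exactly \(k\) (Theorem 2).
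2. Unbounded depth is already needed to ask for a chain of nested regions, each accepted by a deterministic one-counter automaton (Theorem 3). Hence, alternating Boolean operations and concatenation over the context free languages yields a strict hierarchy (Corollary 2).
3. A negation-free EFS with binary predicates and no copying defines a tree-adjoining language that lies outside all levels (Theorem 4).
4. Learners in the limit cannot adapt the negation depth of their hypotheses to the target (Theorem 5).

Earlier separations concern the Boolean closure of the context free languages, which lies within depth two (cf. Liu and Weiner [18], Wotschke [23], Kutrib et al. [15]). We know of no earlier separation of higher levels. Strata are known to form infinite hierarchies for general logic programs [2] and for Datalog on unordered structures [14]. The same holds for concatenation hierarchies with a finite basis of regular languages [5,20]. None of these proofs applies to a context free basis. Yamakami's hierarchy [24] lets pushdown automata write their own oracle queries, and it is shown there to be infinite unless the polynomial hierarchy collapses. Boolean grammars [19] admit conjunction inside recursion, and they exceed regular AEFSs already over one letter [12].

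Our starting point is the theorem of Ginsburg and Spanier [7] that a bounded context free language couples its blocks two at a time (cf. [4,6,18] for other uses). No single bounded language can separate the higher levels, since negation collapses to depth one on such languages. We therefore study *all* bounded slices of one language together. Their defining inequalities draw their coefficients from one finitely generated group, and each negation can only roughly double the number of group elements that enter a coefficient.

## 2. Regular advanced elementary formal systems

### 2.1. Preliminaries

We let \(\mathbb N=\{0,1,\dots\}\). By \(\varepsilon\), \(w^R\) and \(|w|_c\) we denote the empty word, the reversal of \(w\), and the number of occurrences of \(c\) in \(w\). The complement \(\overline L\) of \(L\subseteq\Sigma^*\) is taken in \(\Sigma^*\). Standard facts on context free languages can be found in [11].

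A *substitution* \(s\) assigns a language to every letter, and it extends to words and languages as usual. A *block set* is a language \(c_1^*\cdots c_r^*\), where \(r\ge0\) and the \(c_i\) are letters. A *letter transducer* is a complete deterministic finite automaton that writes at most one letter for each letter it reads.

Linear forms have rational coefficients. A subset of \(\mathbb Z^n\) is *periodic* if it is invariant under translation by \(M\mathbb Z^n\) for some \(M\ge1\). It is *definable from* a set \(A\) of linear forms if it is a finite Boolean combination of periodic sets and half-spaces \(\{f\ge c\}\) with \(f\in A\) and \(c\in\mathbb Q\). The values of \(f\) on \(\mathbb Z^n\) are discrete, so \(f\le c\) and \(f=c\) can be expressed as well.

We need one result from number theory. For \(\theta\in(\mathbb C^\times)^s\) and \(a\in\mathbb Z^s\), let \(\theta^a=\theta_1^{a_1}\cdots\theta_s^{a_s}\).

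**Lemma 1** (Laurent [17]). *Let \(F\) be a complex polynomial in \(n\) variables, and let \(\Gamma\) be a finitely generated subgroup of \((\mathbb C^\times)^n\). The zeros of \(F\) in \(\Gamma\) are covered by finitely many sets of the form*
\[
\{(\xi_1\theta^{a_1},\dots,\xi_n\theta^{a_n})\mid\theta\in(\mathbb C^\times)^s\},\qquad s\ge0,\ \xi_i\in\mathbb C^\times,\ a_i\in\mathbb Z^s,
\]
*on each of which \(F\) vanishes identically.*

### 2.2. Negation depth

The following definition is equivalent to the inductive one in [16].

**Definition 1.** A *regular AEFS* \(S\) over \(\Sigma\) is a finite set of rules of two kinds:

1. positive rules \(p(\pi)\leftarrow q_1(x_1),\dots,q_n(x_n)\), where \(n\ge0\), the variables \(x_i\) are distinct, and \(\pi\) is a non-empty string over \(\Sigma\cup\{x_1,\dots,x_n\}\) that contains each \(x_i\) exactly once;
2. negative rules \(p(x)\leftarrow\text{not }q(x)\), where \(p\) is the head of no other rule.

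Draw an arc from the head predicate of each rule to each predicate in its body, and call the arc negative if the rule is negative. No cycle may contain a negative arc.

Variables range over \(\Sigma^+\). The languages \(L(S,p)\subseteq\Sigma^+\) are determined bottom-up, taking least fixed points for positive rules and \(\Sigma^+\setminus L(S,q)\) for negative ones.

**Definition 2.** The *negation depth* of \((S,p)\) is the largest number of negative arcs on a path that starts at \(p\). The negation depth of a language \(L\) is the least depth of a pair \((S,p)\) with \(L=L(S,p)\).

It is convenient to describe the levels by operations on languages.

**Definition 3.** Fix \(\Sigma\). Let \(\mathcal C_0\) be the class of context free subsets of \(\Sigma^*\). Let \(\mathcal C_{k+1}\) consist of all languages \(s(K)\), where \(K\) is context free over some alphabet \(\Delta\) and each \(s(\delta)\), \(\delta\in\Delta\), is the complement of a language in \(\mathcal C_k\).

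**Lemma 2.**

1. *\(\mathcal C_{k+1}\) contains the languages in \(\mathcal C_k\) and their complements.*
2. *\(\mathcal C_k\) is closed under reversal and under substitution into context free languages. In particular, it is closed under union, concatenation and star.*
3. *Boolean combinations of languages in \(\mathcal C_k\) belong to \(\mathcal C_{k+2}\).*
4. *If \(L\in\mathcal C_k\) and \(\tau\) is a letter transducer, then \(\tau^{-1}(L)\in\mathcal C_k\).*

**Proof.** Singletons are complements of regular languages. Hence \(\mathcal C_0\subseteq\mathcal C_1\), and (1) follows by induction. Assertion (2) is inherited from the context free languages. For (3), use disjunctive normal form and write each intersection as the complement of a union.

Assertion (4) is standard for \(k=0\). Assume it for \(k\), and let \(L=s(K)\in\mathcal C_{k+1}\). We may assume \(\varepsilon\notin K\), by appending a symbol that \(s\) maps to \(\{\varepsilon\}\).

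For states \(\alpha,\beta\) and a language \(Z\), let \(Z^{\alpha\beta}\) be the set of words that lead \(\tau\) from \(\alpha\) to \(\beta\) with output in \(Z\). The complement of \(s(\delta)^{\alpha\beta}\) is the union of a regular language and a preimage of \(\overline{s(\delta)}\). It therefore belongs to \(\mathcal C_k\).

Let \(K'\) be the context free language of all words
\[
(\alpha_0,\delta_1,\alpha_1)(\alpha_1,\delta_2,\alpha_2)\cdots(\alpha_{r-1},\delta_r,\alpha_r)
\]
such that \(\alpha_0\) is the initial state and \(\delta_1\cdots\delta_r\in K\). As \(\tau\) writes at most one letter per step, every factorization of \(\tau(w)\) comes from a factorization of \(w\). Substituting \(s(\delta)^{\alpha\beta}\) for \((\alpha,\delta,\beta)\) in \(K'\) thus yields \(\tau^{-1}(L)\). □

**Lemma 3.** *A language \(L\subseteq\Sigma^+\) has negation depth at most \(k\) iff \(L\in\mathcal C_k\).*

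**Proof.** Positive rules are context free productions, which settles \(k=0\). We proceed by induction.

Let \((S,p)\) have depth at most \(k+1\), and consider the predicates reachable from \(p\) along positive arcs. Regard those defined by a negative rule as additional terminals. The positive rules then generate a context free language. We recover \(L(S,p)\) by replacing every terminal \(p'\) with rule \(p'(x)\leftarrow\text{not }q(x)\) by the complement of \(L(S,q)\cup\{\varepsilon\}\). Here, \((S,q)\) has depth at most \(k\).

Conversely, we show that \(L\setminus\{\varepsilon\}\) has depth at most \(k+1\) for every \(L=s(K)\in\mathcal C_{k+1}\). In \(K\), make all occurrences of symbols \(\delta\) with \(\varepsilon\in s(\delta)\) optional, and then remove \(\varepsilon\). Write a grammar for the resulting language as positive rules, with a predicate for each \(\delta\). This predicate has to define \(s(\delta)\setminus\{\varepsilon\}\). One negative rule on top of a system of depth at most \(k\) for \(\overline{s(\delta)}\setminus\{\varepsilon\}\) achieves this. □

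In [16], a system may use auxiliary characters. By Lemma 2(4), applied to the inclusion of alphabets, they do not lower the negation depth.

### 2.3. A lower bound on the negation depth

The next notion says that a language can multiply by \(\rho\), provided that it is given a suitable context with a fixed number of blocks.

**Definition 4.** An integer \(\rho\ge1\) is a *slope* of \(L\) if there are letters \(e,c\) and block sets \(U,V\) with the following property. For every \(N\), there are \(u\in U\) and \(v\in V\) such that
\[
u\,e^t\,v\,c^x\in L\iff x=\rho t\qquad(1\le t\le N,\ 0\le x\le\rho t).
\]

**Definition 5.** A polynomial in \(m\) variables has *full rank* if the exponent vectors of its monomials span \(\mathbb Q^m\).

All our lower bounds come from the following theorem.

**Theorem 1.** *Let \(L\in\mathcal C_k\), and let \(W\) be a polynomial of full rank in \(m\) variables. Suppose that, for all \(j\in\mathbb N^m\), the number \(W(2^{j_1},\dots,2^{j_m})\) is a slope of \(L\) or of \(\overline L\). Then*
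\[
m\le2^{k+2}-3 .
\]

**Proof.** In this proof, a *group* is a finitely generated subgroup of \(\mathbb Q^\times\) that contains \(-1\). For a group \(G\), let \(G_0=G\cup\{0\}\), \(R_0(G)=G_0\), and
\[
R_{k+1}(G)=\left\{\frac{(1+g_1)\rho+(1+g_2)\rho'}{1+g_3}\ \middle|\ \rho,\rho'\in R_k(G),\ g_1,g_2,g_3\in G_0,\ g_3\ne-1\right\}.
\]
By induction, \(R_k(G)\) is closed under multiplication by elements of \(G_0\). Moreover, \(R_k(G)\subseteq R_{k+1}(G)\). It suffices to show:

(I) There is a group \(G\) such that all slopes of \(L\) and of \(\overline L\) lie in \(R_k(G)\).

(II) If all numbers \(W(2^{j_1},\dots,2^{j_m})\) lie in \(R_k(G)\), then \(m\le2^{k+2}-3\).

Lemmata 4–7 establish (I), and Lemma 8 establishes (II).

First, we pass to two letters. For \(L\subseteq\{a,b\}^*\), the *\(n\)-th slice* is
\[
L[n]=\{(t_0,\dots,t_n)\in\mathbb N^{n+1}\mid a^{t_0}ba^{t_1}\cdots ba^{t_n}\in L\}.
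\]
For \(\Sigma=\{\sigma_0,\dots,\sigma_{s-1}\}\), let \(\tau\) be the letter transducer that erases each \(b\) and translates an \(a\) preceded by altogether \(i\) letters \(b\) into \(\sigma_{i\bmod s}\). Put \(\operatorname{bin}(L)=\tau^{-1}(L)\) for \(L\subseteq\Sigma^*\). This operation commutes with complement. By Lemma 2, it preserves \(\mathcal C_k\).

**Lemma 4.** *Let \(\rho\) be a slope of \(L\). Then there are \(0<i<n\) such that, for every \(N\), the coordinates other than \(t_i,t_n\) can be fixed so that*
\[
(t_0,\dots,t_n)\in\operatorname{bin}(L)[n]\iff t_n=\rho t_i\qquad(1\le t_i\le N,\ 0\le t_n\le\rho t_i).
\]
*In particular, \(\rho\) is a slope of \(\operatorname{bin}(L)\).*

**Proof.** Write \(Ue^*Vc^*=c_1^*\cdots c_r^*\). Choose \(n_1,\dots,n_r\ge1\) with \(c_j=\sigma_{(n_1+\dots+n_j)\bmod s}\) for all \(j\). Then \(\tau\) maps \(b^{n_1}a^{x_1}\cdots b^{n_r}a^{x_r}\) to \(c_1^{x_1}\cdots c_r^{x_r}\). □

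Next, we eliminate existential quantifiers while keeping track of the linear forms. Let \(A\) be a finite set of forms in variables \(z=(z_1,\dots,z_m)\) and \(t\). The *\(z\)-part* of a form \(f\) is \(f(z,0)\). A *circuit* is a minimal subset of \(A\) whose \(z\)-parts form a linearly dependent family. Its dependence is unique up to a factor, and all its coefficients are non-zero. The corresponding combination of the full forms is a form in \(t\) alone. We call it the *resultant* of the circuit.

The following lemma is a variant of the quantifier elimination of Haase et al. [10, Proposition 4.1]. We include a direct proof.

**Lemma 5.** *Suppose that \(A\) contains \(z_1,\dots,z_m\) and that \(X\) is definable from \(A\). Then \(\{t\mid\exists z\in\mathbb Z^m:(z,t)\in X\}\) is definable from the resultants of the circuits of \(A\).*

**Proof.** Fix a definition of \(X\). Let \(M\) be a common period of its periodic sets, and let \(C\) exceed the absolute values of its thresholds. Call \(I\subseteq A\) independent if its \(z\)-parts are linearly independent.

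For each independent \(I\) with \(|I|<m\), fix a non-zero \(v_I\in M\mathbb Z^m\) with \(f(v_I,0)=0\) for all \(f\in I\). Let \(D\) bound \(|f(v_I,0)|\) for all \(f\in A\) and all such \(I\). Call \(f\) *small* at \((z,t)\) if \(|f(z,t)|\le C+D\).

Let \(t\) belong to the projection. Choose \((z,t)\in X\) and an independent set \(I\) of forms that are small there, with \(|I|\) as large as possible. We claim that \(|I|=m\).

Suppose not. Let \(v=v_I\) and \(A'=\{f\in A\mid f(v,0)\ne0\}\). This set contains some \(z_i\). By maximality, none of its members is small at \((z,t)\). Choose the sign of \(v\) so that some member of \(A'\) moves towards zero along \(z,z+v,z+2v,\dots\). Each step changes a value by at most \(D\), so there is a first point \(z'\) at which some \(f\in A'\) is small. At \(z'\), every member of \(A'\) still has its original sign and an absolute value above \(C\). The other forms are unchanged, and \(z'-z\in M\mathbb Z^m\). Hence \((z',t)\in X\), and \(I\cup\{f\}\) contradicts maximality.

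A small form has only finitely many possible values. For each independent \(I\) of size \(m\) and each choice of such values \(\kappa_f\), the equations \(f(z,t)=\kappa_f\), \(f\in I\), have a unique solution \(z=\phi(t)\). The map \(\phi\) is rational and affine. By the claim, the projection is the union of the finitely many sets
\[
\{t\mid\phi(t)\in\mathbb Z^m,\ (\phi(t),t)\in X\}.
\]
Integrality and the periodic sets give periodic conditions on \(t\). For \(f\in I\), the value \(f(\phi(t),t)\) is constant. For \(f\notin I\), it is a constant plus the resultant of the unique circuit in \(I\cup\{f\}\). □

Call a form \(\gamma_0t_0+\dots+\gamma_nt_n\) *\((G,k)\)-admissible* if

- \(\gamma_0=\gamma_n=0\), or
- \(\gamma_0,\gamma_n\in G_0\) and \(\gamma_1,\dots,\gamma_{n-1}\in R_k(G)\).

The next lemma is the core of the proof. Its point is that \(G\) does not depend on \(n\).

**Lemma 6.** *Let \(L\subseteq\{a,b\}^*\) belong to \(\mathcal C_k\). There is a group \(G\) such that every slice \(L[n]\) is definable from \((G,k)\)-admissible forms.*

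**Proof.** The forms \(t_i\) are admissible, so the assertion passes from a language to its complement. It is also preserved when \(G\) is enlarged. We give the step from \(k\) to \(k+1\), and obtain the case \(k=0\) at the end.

Let \(L=s(K)\in\mathcal C_{k+1}\), where \(K\subseteq\Delta^*\) and \(a\notin\Delta\). By induction, there is a group \(G\) such that all slices of all \(s(\delta)\) are definable from \((G,k)\)-admissible forms. In particular, each \(s(\delta)[0]\) is ultimately periodic, and so \(s(\delta)\cap a^*\) is regular.

Replacing \(\delta\) by \(\{\delta\}\cup(s(\delta)\cap a^*)\) turns \(K\) into a context free language \(K'\). We obtain \(L\) from \(K'\) by replacing each \(\delta\) with \(s(\delta)\setminus a^*\). The slice \(L[0]\) comes from the unary context free language \(K'\cap a^*\), so it is definable from \(t_0\). It remains to treat \(n\ge1\).

Fix a grammar in Chomsky normal form for \(K'\setminus\{\varepsilon\}\). For nonterminals \(Y,Z\), the set
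\[
S_{YZ}=\{(x,y)\mid Y\Rightarrow^*a^xZa^y\}
\]
is semilinear by Parikh's theorem. By Lemma 5, it is definable from finitely many forms \(\alpha x+\beta y\). Enlarge \(G\) by the non-zero coefficients of these forms, for all \(Y,Z\). From now on, \(G\) is fixed.

*Step 1: describing a slice by graphs.* Consider a derivation tree of a word in \(K'\) whose letters from \(\Delta\) are \(\delta_1,\dots,\delta_r\). Let \(\delta_j\) be replaced by a word with \(n_j\ge1\) letters \(b\), where \(n_1+\dots+n_r=n\).

Mark the nonterminal nodes that have some \(\delta_j\) below them, and cut the tree below every node with two marked children. This splits the marked nodes into \(2r-1\) paths. A path from a node labelled \(Y\) down to a node labelled \(Z\) represents a derivation \(Y\Rightarrow^*a^xZa^y\). Any other derivation of this form may take its place.

The *shape* of the derivation consists of the tree formed by these paths, their end labels, and the \(\delta_j\) and \(n_j\). For fixed \(n\), there are finitely many shapes. It therefore suffices to treat one shape.

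Call the indices \(v_j=n_1+\dots+n_j\), \(0\le j\le r\), *junctions*. Both \(0\) and \(n\) are junctions. We define a directed multigraph on the junctions. Each edge \(e\) has two integer variables \(x_e,y_e\) and a constraint.

- A path from \(Y\) to \(Z\) that lies above exactly \(\delta_i,\dots,\delta_j\) gives an edge from \(v_{i-1}\) to \(v_j\). Its constraint is \((x_e,y_e)\in S_{YZ}\).
- The letter \(\delta_j\) gives an edge from \(v_{j-1}\) to \(v_j\). This edge *owns* the coordinates \(t_i\) with \(v_{j-1}<i<v_j\). Its constraint is
\[
(x_e,t_{v_{j-1}+1},\dots,t_{v_j-1},y_e)\in s(\delta_j)[n_j].
\]

For each junction \(v\), let
\[
h_v=t_v-\sum_{e\text{ starts at }v}x_e-\sum_{e\text{ ends at }v}y_e .
\]
The word \(a^{t_0}b\cdots ba^{t_n}\) has a derivation of the given shape iff some choice of \(z=(x_e,y_e)_e\) satisfies all edge constraints and all equations \(h_v=0\).

This condition on \((z,t)\) is definable from the *junction forms* \(h_v\) and finitely many *edge forms*
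\[
f=\alpha_fx_e+\beta_fy_e+\sum_{i\text{ owned by }e}\gamma_{f,i}t_i ,
\]
among which we include \(x_e\) and \(y_e\). Unless \(\alpha_f=\beta_f=0\), we have \(\alpha_f,\beta_f\in G_0\) and \(\gamma_{f,i}\in R_k(G)\).

By Lemma 5, it remains to show that the resultant of each circuit \(B\) is \((G,k+1)\)-admissible after scaling. If \(B\) contains no junction form, then its resultant involves neither \(t_0\) nor \(t_n\), and we are done. So let \(B\) contain a junction form.

*Step 2: the coefficients at the junctions.* Write the resultant as \(\sum_v\lambda_vh_v+\sum_f\mu_ff\), with \(\lambda_v=0\) for \(h_v\notin B\). Let \(B_e\) be the set of forms of the edge \(e\) in \(B\). As \(B_e\) is a proper subset of \(B\), its vectors \((\alpha_f,\beta_f)\) are linearly independent. In particular, they are non-zero and \(|B_e|\le2\).

The variables of an edge \(e\) from \(v\) to \(w\) cancel iff
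\[
(\lambda_v,\lambda_w)=\sum_{f\in B_e}\mu_f(\alpha_f,\beta_f).\tag{1}
\]
Call \(e\) *rigid* if \(|B_e|=1\) and \(\lambda_v\lambda_w\ne0\). For a rigid edge, \(\lambda_v/\lambda_w=\alpha_f/\beta_f\in G\).

Choose a junction \(u\) with \(\lambda_u\ne0\), and scale so that \(\lambda_u=1\). Let \(J\) be the set of junctions connected to \(u\) by rigid edges, ignoring directions. Then \(\lambda_v\in G\) for all \(v\in J\).

We claim that \(\lambda\) vanishes outside \(J\). Let \(\lambda'\) agree with \(\lambda\) on \(J\) and vanish elsewhere. Equation (1) is solvable for \(\lambda'\) on every edge:

- If \(|B_e|\le1\), then \(e\) is rigid or one of \(\lambda_v,\lambda_w\) is zero. In both cases, \((\lambda'_v,\lambda'_w)\) equals \((\lambda_v,\lambda_w)\) or \((0,0)\).
- If \(|B_e|=2\), then the two vectors span \(\mathbb Q^2\).

Thus \(\lambda'\) extends to a non-trivial dependence among the \(z\)-parts of \(B\). As \(B\) is a circuit, this dependence involves every member of \(B\). This proves the claim.

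Consequently, the coefficient \(\lambda_v\) of each junction coordinate \(t_v\) lies in \(G_0\). This includes \(t_0\) and \(t_n\).

*Step 3: the remaining coefficients.* Every other coordinate \(t_i\) is owned by exactly one edge \(e\). Its coefficient is \(\sum_{f\in B_e}\mu_f\gamma_{f,i}\). If \(B_e\) is empty, this is zero. If \(B_e=\{f\}\), then \(\mu_f\in G_0\) by (1), and the coefficient lies in \(R_k(G)\). If \(B_e=\{f,f'\}\), then Cramer's rule gives the value
\[
\frac{(\lambda_v\beta_{f'}-\lambda_w\alpha_{f'})\gamma_{f,i}+(\lambda_w\alpha_f-\lambda_v\beta_f)\gamma_{f',i}}{\alpha_f\beta_{f'}-\alpha_{f'}\beta_f}.
\]
Each of the three determinants is a sum of two elements of \(G_0\). It therefore has the form \(g(1+g')\) with \(g,g'\in G_0\). The denominator is non-zero, and \(R_k(G)\) absorbs factors from \(G_0\). So the value lies in \(R_{k+1}(G)\), which completes the induction step.

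Finally, let \(L\in\mathcal C_0\). Apply the same argument with \(K'=L\), \(\Delta=\{b\}\) and \(s(b)=\{b\}\). Then all \(n_j\) equal \(1\), and every index is a junction. By Step 2, all coefficients lie in \(G_0=R_0(G)\). □

**Lemma 7.** *For every \(L\in\mathcal C_k\), there is a group \(G\) such that all slopes of \(L\) and of \(\overline L\) lie in \(R_k(G)\).*

**Proof.** Take \(G\) from Lemma 6 for \(\operatorname{bin}(L)\). Let \(\rho\) be a slope of \(L\) or of \(\overline L\), and take \(i,n\) from Lemma 4. Fix a definition of \(\operatorname{bin}(L)[n]\) from admissible forms, and let \(M\) be a common period of its periodic sets.

Given \(N\), fix the remaining coordinates as in Lemma 4. For \(M\le t\le N\), exactly one of the two points
\[
(t_i,t_n)=(t,\rho t),\qquad(t_i,t_n)=(t,\rho t-M)
\]
belongs to the slice. The periodic sets do not separate these points, so some half-space \(\sum_l\gamma_lt_l\ge c\) of the definition does. For this half-space, \(\gamma_n\ne0\), and \((\gamma_i+\rho\gamma_n)t\) lies in an interval of length \(|\gamma_n|M\) that does not depend on \(t\).

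If \(\gamma_i+\rho\gamma_n\ne0\), then the number of values \(t\) served by this half-space is bounded independently of \(N\). There are finitely many half-spaces, and \(N\) is arbitrary. Hence one of them has \(\gamma_n\ne0\) and \(\gamma_i+\rho\gamma_n=0\). By admissibility, \(\rho=-\gamma_i/\gamma_n\in R_k(G)\). □

**Lemma 8.** *Let \(W\) have full rank in \(m\) variables. If \(W(2^{j_1},\dots,2^{j_m})\in R_k(G)\) for all \(j\in\mathbb N^m\), then \(m\le2^{k+2}-3\).*

**Proof.** Let \(d_0=1\) and \(d_{k+1}=2d_k+3\), so that \(d=d_k=2^{k+2}-3\). Unfolding the definition of \(R_k(G)\) gives polynomials \(P,Q\) in \(d\) variables such that every element of \(R_k(G)\) equals \(P(g)/Q(g)\) for some \(g\in G_0^d\) with \(Q(g)\ne0\).

Thus every \(j\in\mathbb N^m\) yields a solution of
\[
W(X)Q(Y)=P(Y),\qquad Q(Y)\ne0,
\]
with \(X_i=2^{j_i}\) and \(Y\in G_0^d\). For each of the \(2^d\) possible sets of vanishing coordinates of \(Y\), set these variables to zero. Apply Lemma 1 to \(WQ-P\) in the remaining variables. In this way, all solutions are covered by finitely many families
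\[
X_i=\xi_i\theta^{a_i},\qquad Y_l=\eta_l\theta^{b_l}\qquad(\xi_i\ne0),
\]
on which \(WQ=P\) holds identically. Here, \(\eta_l=0\) and \(b_l=0\) for the vanishing coordinates. Discard the families on which \(Q\) vanishes identically.

Suppose that \(m>d\). We claim that \(a_1,\dots,a_m\) are linearly dependent in each remaining family.

Substitution gives Laurent polynomials in \(\theta\) with \(\widetilde W\widetilde Q=\widetilde P\) and \(\widetilde Q\ne0\). The exponent vectors of \(\widetilde P\) and \(\widetilde Q\) lie in the space \(S\) spanned by \(b_1,\dots,b_d\). Split \(\widetilde W=W_1+W_2\), where \(W_1\) collects the terms with exponents in \(S\). All exponents of \(W_2\widetilde Q\) lie outside \(S\). On the other hand, \(W_2\widetilde Q=\widetilde P-W_1\widetilde Q\) has all its exponents in \(S\). Hence \(W_2\widetilde Q=0\), and so \(W_2=0\).

If the \(a_i\) were independent, then distinct monomials of \(W\) would remain distinct in \(\widetilde W\). By full rank, their exponents would span a space of dimension \(m>\dim S\). This contradicts \(W_2=0\) and proves the claim.

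So each family satisfies \(\sum_in_ia_i=0\) for some integers \(n_i\), not all zero. The product \(\prod_iX_i^{n_i}\) is then constant on the family. Therefore, the vectors \(j\) that the family covers lie in one affine hyperplane. But finitely many hyperplanes do not cover \(\mathbb N^m\), a contradiction. □

This establishes (I) and (II), and Theorem 1 is proved. □

Lemma 6 also explains why a single slice cannot separate the higher levels.

**Corollary 1.** *Let \(L\subseteq\{a,b\}^*\) belong to some \(\mathcal C_k\). Then \(L\cap a^*\) is regular, and \(\{w\in L\mid|w|_b\le n\}\in\mathcal C_1\) for every \(n\).*

**Proof.** The slice \(L[0]\) is ultimately periodic. Every slice is a finite union of finite intersections of half-spaces and periodic sets. For a fixed number of letters \(b\), the words that violate one such condition form a context free language, since a counter can evaluate a linear form. The words with a different number of letters \(b\) form a regular language. Hence each intersection describes the complement of a context free language. □

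In particular, no non-regular unary language has a regular AEFS. This is the fact needed in the proof of [16, Theorem 8].

### 2.4. Separating the levels

Our witnesses use a counter that can double its value. Fix a *special letter* \(p\), and assign a weight in \(\{-1,0,1\}\) to every other letter. An integer counter starts at \(0\) and reads a word from left to right. Each ordinary letter adds its weight. The letter \(p\) adds \(1\) if the counter is negative, and \(2\) otherwise. Let \(\operatorname{val}(w)\) be the final value.

If \(q\) has weight \(-1\), then reading \(q^Tp^T\) changes a value \(z\ge0\) into
\[
\varphi_T(z)=z+\min(z,T).\tag{2}
\]
Thus it doubles every value between \(0\) and \(T\).

The conditions \(\operatorname{val}(w)=0\) and \(\operatorname{val}(w)\ne0\) define deterministic one-counter languages. Every letter acts injectively on \(\mathbb Z\), so the counter can also be run backwards. Hence the reversal of \(\{w\mid\operatorname{val}(w)=0\}\) is a deterministic one-counter language, too.

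We now come to the main result.

**Theorem 2.** *For every \(k\in\mathbb N\), there is a language over \(\{a,b\}\) of negation depth exactly \(k\). Hence*
\[
\mathcal C_0\subsetneq\mathcal C_1\subsetneq\mathcal C_2\subsetneq\cdots.
\]

**Proof.** We construct \(E_k\in\mathcal C_k\) over an alphabet \(\Sigma_k=\{e,l,r\}\cup\Lambda_k\). The idea is that one negation lets two copies of \(E_k\) inspect the same block \(e^t\). One copy delivers its result at the left end of a factor and the other at the right end. The surrounding grammar adds the two results.

Let \(\Lambda_0=\{p,q\}\). Give \(e,l\) weight \(1\), give \(q,r\) weight \(-1\), and put \(E_0=\{w\mid\operatorname{val}(w)\ne0\}\).

Given \(E_k\), take disjoint copies \(\Lambda',\Lambda''\) of \(\Lambda_k\) and further letters \(l_1,r_1,d,p,q\). Together they form \(\Lambda_{k+1}\). Define homomorphisms \(h',h''\) into \(\Sigma_k^*\) as follows.

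- \(h'\) maps \(e,l_1,r_1\) to \(e,l,r\), maps \(\Lambda'\) back to \(\Lambda_k\), and erases all other letters.
- \(h''\) maps \(e,l_1\) to \(e,r\), maps \(\Lambda''\) back to \(\Lambda_k\), and erases all other letters.

Put
\[
F=\{w\in(\Lambda'\cup\Lambda''\cup\{e,l_1,r_1\})^*\mid h'(w)\notin E_k,\ h''(w)^R\notin E_k\}.
\]
By Lemma 2, \(\overline F\in\mathcal C_k\).

Let \(\Gamma=\{l,r,l_1,r_1,d,p,q\}\). Give \(l,d\) weight \(1\), give \(l_1,r_1,q,r\) weight \(-1\), and give a new symbol \(\diamond\) weight \(0\). We obtain \(E_{k+1}\) by substituting \(F\) for \(\diamond\) in the context free language
\[
\{w\in\Gamma^*\diamond\Gamma^*\mid\operatorname{val}(w)\ne0\}.
\]
Thus \(E_{k+1}\in\mathcal C_{k+1}\). No \(E_k\) contains \(\varepsilon\).

In parallel, we define polynomials \(W_k\), each with a distinguished variable \(X\):
\[
W_0=X,\qquad W_{k+1}=X\bigl(W'+(1+X')W''\bigr).
\]
Here, \(W',W''\) are copies of \(W_k\) in disjoint sets of variables, \(X'\) is the distinguished variable of \(W'\), and \(X\) is new. So \(W_k\) has \(2^{k+1}-1\) variables.

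*Claim 1. \(W_k\) has full rank.*

This is clear for \(k=0\). Identify monomials with their exponent vectors, and let a linear functional \(\psi\) vanish on all monomials of \(W_{k+1}\). These monomials are \(X\mu'\), \(X\mu''\) and \(XX'\mu''\), where \(\mu',\mu''\) range over the monomials of \(W',W''\). Comparing the last two kinds gives \(\psi(X')=0\).

Every \(\mu'\) has degree one in \(X'\). Hence the functional \(\psi+\psi(X)\deg_{X'}\) vanishes on all \(\mu'\). By induction, it vanishes on \(X'\), which gives \(\psi(X)=0\). Now \(\psi\) vanishes on all \(\mu'\) and \(\mu''\), and induction yields \(\psi=0\).

*Claim 2. Assign powers of two to the variables of \(W_k\), and let \(\rho,\sigma\) be the values of \(W_k\) and \(X\). There are block sets \(U,V\) over \(\Lambda_k\) such that, for every \(N\ge1\), some \(u\in U\) and \(v\in V\) satisfy*
\[
l^y\,u\,e^t\,v\,r^x\notin E_k\iff x=\rho t+\sigma y\qquad(1\le t\le N,\ 0\le y\le N,\ x\ge0).
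\]

For \(k=0\) and \(\sigma=2^j\), take \(u=\varepsilon\) and \(v=(q^Tp^T)^j\) with \(T=2^{j+1}N\), and apply (2).

For the induction step, let \(\sigma=2^j\), and let \(\rho',\sigma',\rho''\) be the values of \(W',X',W''\). Put \(T=(\rho'+\sigma'\rho'')N\). Apply the claim to both copies, with bound \(T\). Write the resulting words \(u',v'\) over \(\Lambda'\) and \(u'',v''\) over \(\Lambda''\), and let
\[
z=u'\,(v'')^R\,e^t\,(u'')^R\,v'.
\]
For \(0\le x_1,y_1\le T\), we obtain
\[
l_1^{y_1}\,z\,r_1^{x_1}\in F\iff y_1=\rho''t\ \text{ and }\ x_1=\rho't+\sigma'y_1.\tag{3}
\]
For \(1\le t\le N\), the unique solution of these equations lies in the stated range.

Put \(T'=2^j(N+2T)\), and consider the word
\[
l^y\,d^{2T}\,l_1^T\,z\,r_1^T\,(q^{T'}p^{T'})^j\,r^x.
\]
A factor substituted for \(\diamond\) must contain all of \(z\), and it cannot contain any of \(l,d,p,q,r\). So it must be the factor determined by (3). When this factor is replaced by \(\diamond\), the counter holds
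\[
y+2T-(T-y_1)-(T-x_1)=y+y_1+x_1
\]
after the remaining letters \(r_1\). By (2), the word lies outside \(E_{k+1}\) iff
\[
x=2^j(y+y_1+x_1)=\sigma y+\sigma\bigl(\rho'+(1+\sigma')\rho''\bigr)t.
\]
The arrangement of the blocks does not depend on \(N\). This proves Claim 2.

Taking \(y=0\), we see that every value of \(W_k\) at powers of two is a slope of \(\overline{E_k}\). By Lemma 4, it is also a slope of the complement of \(\operatorname{bin}(E_k)\). We know that \(\operatorname{bin}(E_k)\in\mathcal C_k\). If \(k\ge1\) and \(\operatorname{bin}(E_k)\in\mathcal C_{k-1}\), then Theorem 1 and Claim 1 give
\[
2^{k+1}-1\le2^{k+1}-3,
\]
a contradiction. By Lemma 3, \(\operatorname{bin}(E_k)\) has negation depth exactly \(k\). □

The languages \(E_k\) show that Theorem 1 can be tight. Unbounded depth also arises from much plainer queries, namely from iterating the construction in Fig. 1. For languages \(D_0,\dots,D_m\), let \(\operatorname{Nest}(D_0,\dots,D_m)\) consist of the words that have a factor in \(D_m\), which has a factor in \(D_{m-1}\), and so on down to \(D_0\). This is the language \(F_m\), where
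\[
F_0=\Sigma^*D_0\Sigma^*,\qquad F_i=\Sigma^*(F_{i-1}\cap D_i)\Sigma^*.
\]
If all \(D_i\) are context free, then it belongs to \(\mathcal C_{2m}\) by Lemma 2.

**Theorem 3.** *For every \(m\ge1\), there are deterministic one-counter languages \(D_0,\dots,D_m\) such that both \(L=\operatorname{Nest}(D_0,\dots,D_m)\) and \(\operatorname{bin}(L)\) have negation depth at least \(\log_2(m+3)-2\).*

**Proof.** Let \(\Sigma\) consist of \(e\), two brackets \(\langle\) and \(\rangle\), and letters \(c_i,p_i,q_i\) for \(1\le i\le m\). Put \(D_0=\langle\Sigma^*\rangle\).

Define \(\operatorname{val}_i\) with special letter \(p_i\). The letters \(e\) and \(c_{i-1}\) have weight \(1\), the letters \(q_i\) and \(c_i\) have weight \(-1\), and all others have weight \(0\). There is no letter \(c_0\), and we count it zero times. Call \(i\) a *right* index if \(m-i\) is even, and a *left* index otherwise. Let \(D_i=\{w\mid\operatorname{val}_i(w)=0\}\) for right \(i\), and take the reversal of this language for left \(i\).

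Given \(j\in\mathbb N^m\), put \(\rho_0=0\) and \(\rho_i=2^{j_i}(1+\rho_{i-1})\). Then \(\rho_m\) is the value at \((2^{j_1},\dots,2^{j_m})\) of
\[
X_m+X_mX_{m-1}+\dots+X_mX_{m-1}\cdots X_1,
\]
which has full rank. By Theorem 1 and Lemma 4, it suffices to show that \(\rho_m\) is a slope of \(L\).

Given \(N\), let \(T=\rho_mN\). Let \(g\) be the product of the words \((p_i^Tq_i^T)^{j_i}\) over all left \(i\), and let \(g'\) be the product of the words \((q_i^Tp_i^T)^{j_i}\) over all right \(i\). For \(1\le t\le N\), consider
\[
w=c_{m-1}^Tc_{m-3}^T\cdots\langle g\,e^t\,g'\rangle\cdots c_{m-4}^Tc_{m-2}^T\,c_m^x.
\]
By (2), a factor \(w'\) that contains both brackets belongs to \(D_i\) iff
\[
|w'|_{c_i}=\varphi_T^{\,j_i}\bigl(t+|w'|_{c_{i-1}}\bigr).\tag{4}
\]
Since \(\rho_it\le T\), we have \(\varphi_T^{\,j_i}(t+\rho_{i-1}t)=\rho_it\).

Suppose that \(w\in L\), with nested factors \(w_i\in D_i\). All of them contain both brackets. As \(\varphi_T\) is increasing, (4) and induction give \(|w_i|_{c_i}\ge\rho_it\). Hence \(x\ge\rho_mt\).

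Conversely, let \(x=\rho_mt\), and let \(w_0\) be the bracketed factor. Obtain \(w_i\) by extending \(w_{i-1}\) on the side of \(c_i\) until it contains exactly \(\rho_it\) letters \(c_i\). The number of letters \(c_{i-1}\) remains \(\rho_{i-1}t\). So \(w_i\in D_i\) by (4), and \(w\in L\). □

This yields a context free counterpart of the theorem of Brzozowski and Knast [5] on dot-depth.

**Corollary 2.** *Let \(\mathcal B_0\) be a class of context free languages over \(\{a,b\}\) that includes the deterministic one-counter languages. Let \(\mathcal B_{i+1}\) be the Boolean closure of the finite products of languages in \(\mathcal B_i\). Then \(\mathcal B_i\subsetneq\mathcal B_{i+1}\) for all \(i\). The same holds if products are replaced by arbitrary regular expressions over \(\mathcal B_i\).*

**Proof.** By Lemma 2, \(\mathcal B_i\subseteq\mathcal C_{2i}\).

The languages \(L\) of Theorem 3 are built from deterministic one-counter languages by intersection and concatenation. The operation \(Z\mapsto Z^{\alpha\beta}\) from the proof of Lemma 2 preserves deterministic one-counter languages and commutes with intersection. It also satisfies \((YZ)^{\alpha\beta}=\bigcup_\gamma Y^{\alpha\gamma}Z^{\gamma\beta}\). Hence each \(\operatorname{bin}(L)\) belongs to some \(\mathcal B_i\).

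If \(\mathcal B_i=\mathcal B_{i+1}\), then all later classes would coincide with \(\mathcal B_i\). All the languages \(\operatorname{bin}(L)\) would then lie in \(\mathcal C_{2i}\), contradicting Theorem 3. □

Negation captures the standard examples of mild context sensitivity, such as \(\{a^nb^nc^n\mid n\ge1\}\) and \(\{ww\mid w\in\{a,b\}^+\}\), because their complements are context free. Nevertheless, no amount of negation can replace a second argument of a predicate.

> 1. \(p(xzy)\leftarrow q(x,y),f(z)\).
> 2. \(q(x_1x_2,y_2y_1)\leftarrow q(x_1,y_1),q(x_2,y_2)\).
> 3. \(q(xz,y)\leftarrow r(x,y),s(z)\).
> 4. \(r(ab,c)\).
> 5. \(r(axb,cy)\leftarrow r(x,y)\).
> 6. \(s(ba)\).
> 7. \(s(bxa)\leftarrow s(x)\).
> 8. \(f(a)\).
> 9. \(f(ax)\leftarrow f(x)\).
>
> **Fig. 2.** An EFS without negation and without copying.

The EFS in Fig. 2 is a well-nested multiple context free grammar of dimension two. The language \(H\) defined by \(p\) is therefore a tree-adjoining language (cf. e.g. [13]).

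**Theorem 4.** *No regular AEFS defines \(H\). Thus some tree-adjoining language lies outside the closure of the context free languages under Boolean operations, concatenation, star and substitution into context free languages.*

**Proof.** The words of \(H\) are
\[
a^{n_1}b^{n_1+m_1}a^{m_1}\cdots a^{n_r}b^{n_r+m_r}a^{m_r}\,a^h\,c^{n_1+\dots+n_r}\qquad(r,h,n_i,m_i\ge1).
\]
Let \(\rho\ge1\) and \(1\le t<T\), and consider \(a^t(b^Ta^T)^\rho c^x\). A decomposition as above forces \(r=\rho\), \(n_1=t\), \(m_i=T-n_i\) and \(n_{i+1}=T-m_i\). So all \(n_i\) equal \(t\), and the word belongs to \(H\) iff \(x=\rho t\).

Hence every positive integer is a slope of \(H\). Applying Theorem 1 to \(X_1+\dots+X_m\) for arbitrarily large \(m\) shows that \(H\) belongs to no \(\mathcal C_k\). By Lemma 2, \(\bigcup_k\mathcal C_k\) is closed under the listed operations. □

## 3. Learning of regular AEFSs

### 3.1. Notions and notations

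We use Gold's [8] model. An *informant* for \(L\subseteq\Sigma^+\) lists all words of \(\Sigma^+\), each labelled according to its membership in \(L\). An *inductive inference machine* (IIM) computes a hypothesis from each initial segment of an informant. Here, hypotheses are pairs \((S,p)\) with \(S\) a regular AEFS. An IIM *learns* \(L\) if, on every informant for \(L\), its hypotheses stabilize on a pair that defines \(L\).

### 3.2. Gold-style learning

By Theorem 2, a learner for all regular AEFSs cannot bound the negation depth of its hypotheses in advance. One might still hope that it needs deeply nested negation only when the target does. The next theorem rules this out.

**Theorem 5.** *Let \(k\ge2\), and let \(\mathcal L_k\) be the class of languages over \(\{a,b,\#\}\) of negation depth at most \(k\).*

1. *Some IIM learns \(\mathcal L_k\) using only hypotheses of depth at most \(k\).*
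2. *Every IIM that learns \(\mathcal L_k\) converges to a hypothesis of depth at least \(k\) on some informant for some language of depth at most one.*

**Proof.** Membership is uniformly decidable for regular AEFSs, so identification by enumeration [8] gives (1).

For (2), we combine Theorem 1 with a reduction in the style of Greibach [9]. Let \(V_i\subseteq\{a,b\}^+\) be the set of encoded halting computations of the \(i\)-th deterministic Turing machine. With the standard encoding, \(V_i\) is decidable uniformly in \(i\), and its complement is context free (cf. [11]). It is finite iff the machine halts on finitely many inputs. Put \(E=\operatorname{bin}(E_k)\) and
\[
L_i=\{a,b,\#\}^+\setminus\{v\#w\mid v\in V_i,\ w\in\{a,b\}^*\setminus E,\ |w|_b\le|v|\}.
\]
The language \(L_i\) is the union of \(\{a,b\}^*\#E\) and a context free language. Hence \(L_i\in\mathcal L_k\).

*Case 1: \(V_i\) is finite.* Then \(L_i\) is the union of a regular language and the finitely many languages
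\[
v\#\{w\in E\mid|w|_b\le|v|\},\qquad v\in V_i.
\]
By Corollary 1, \(L_i\) has depth at most one.

*Case 2: \(V_i\) is infinite.* Let \(\rho\) be a slope of \(\overline{E_k}\). By Lemma 4, it is a slope of \(\{a,b\}^*\setminus E\), witnessed by words that all have the same number \(n\) of letters \(b\). Choose \(v\in V_i\) with \(|v|\ge n\), and prefix these words with \(v\#\). This shows that \(\rho\) is a slope of \(\overline{L_i}\). As in the proof of Theorem 2, \(L_i\) has depth exactly \(k\).

Now suppose that an IIM learns \(\mathcal L_k\) and always converges to a hypothesis of depth below \(k\) when the target has depth at most one. Given \(i\), run it on the length-lexicographic informant for \(L_i\), which is computable from \(i\). The final hypothesis has depth below \(k\) iff \(V_i\) is finite. So \(\{i\mid V_i\text{ is finite}\}\) is computable in the limit. This is impossible, since this set is \(\Sigma_2^0\)-complete (cf. [21]). □

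## 4. Conclusions

Regular AEFSs admit no normal form with boundedly many nested negations. Their languages form a strict hierarchy, and the Boolean closure of the context free languages lies within its second level. Queries for nested regions already need unbounded depth, and a learner cannot avoid deep hypotheses even when the target is shallow.

Theorem 1 gives both exact lower bounds on negation depth and proofs of undefinability. The latter apply to languages such as \(H\), all of whose bounded slices are semilinear.

Two questions remain open. First, our bounds for chains of \(m\) nested regions leave a gap between \(\log_2m-2\) and \(2m\). Second, we do not know whether negation also yields a strict hierarchy for non-copying systems with predicates of higher arity. By the proof of Theorem 4, such systems have all slopes even without negation, so a different invariant is needed.
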